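# Reduced factorization criteria for acyclic directed mixed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson's factorization criterion characterizes the global Markov property of an acyclic directed mixed graph on $n$ vertices by up to $2^n$ equations. We show that an explicit subfamily of at most $n\varphi^n$ equations always suffices, where $\varphi=1.618\ldots$ is the golden ratio. No positivity is assumed. For positive densities we show that the optimal base of the exponent is the Erdős–Nešetřil constant for minimal separators, and that no criterion formed from products of marginal densities has a smaller base. We also characterize the subfamilies that suffice, locally for all graphs and globally for positive densities on chain graphs.

## 1 Introduction

An acyclic directed mixed graph (ADMG) records the conditional independences that remain when some variables of a DAG model are hidden. Richardson [13, Theorem 4] showed that a density $p$ obeys the global Markov property for an ADMG $\mathcal G$ if and only if

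$$p(x_A)=\prod_{H\in[A]_{\mathcal G}}p(x_H\mid x_{\mathrm{tail}(H)})\tag{1}$$

for every ancestral set $A$. A full proof is given by Evans and Richardson [3]. A graph on $n$ vertices can have $2^n$ ancestral sets. In this paper we ask how many of these equations are needed, and which.

As an illustration, let $\mathcal G_1$ be the graph

$$1\to2\to3\leftrightarrow4\leftrightarrow5 .$$

It has fifteen non-empty ancestral sets, but three equations imply all the others:

$$\begin{aligned}
p(x_1,x_2,x_3,x_4,x_5)&=p(x_1)\,p(x_2\mid x_1)\,p(x_3,x_4,x_5\mid x_2),\\
p(x_1,x_2,x_4,x_5)&=p(x_1)\,p(x_2\mid x_1)\,p(x_4,x_5),\\
p(x_1,x_2,x_3,x_5)&=p(x_1)\,p(x_2\mid x_1)\,p(x_3\mid x_2)\,p(x_5).
\end{aligned}$$

Earlier work has shortened the description of the model in two ways. The first is to shorten the list of independences, as in the reduced ordered local Markov property [12], the refined Markov property of Hu and Evans [7], and the c-component local Markov property of Jeong et al. [8]. These lists are indexed by heads, or by the districts that heads generate, and a graph can have $2^n-1$ heads. Much shorter lists are known under the composition axiom [9, 14], which general distributions do not obey.

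The second way is to merge equations. Andrews et al. [1] characterize the model by a single equation, and Hu and Evans [7] study a closely related 'standard' imset. One equation may still involve very many margins: the standard imset of a bi-directed path has at least $2^{n-2}-1$ non-zero entries. We know of no published bound $O(c^n)$ with $c<2$ on the size of a criterion that applies to all ADMGs and does not assume composition.

Our main result, Theorem 2, gives such a bound. Under the hypotheses of [13], it is enough to impose (1) on at most $n\varphi^n$ sets, where $\varphi=(1+\sqrt5)/2$. For positive densities the number of equations needed in the worst case is $\alpha^{n+o(n)}$, where $\alpha$ is the growth rate of the maximum number of minimal separators in an undirected graph. The lower bound applies to every multiplicative criterion, and so to those in [1, 7]. The best published estimates are $1.4457\le\alpha\le\varphi$, so any reduction of our base $\varphi$ would also improve the bound on $\alpha$. A second result, Theorem 3, concerns which families suffice for a given graph.

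§2 fixes notation and recalls known results. §3 states the theorems, defines the reduced families and bounds their sizes. §4 proves that these families suffice. §5 proves the lower bound and Theorem 3.

## 2 Definitions and Basic Concepts

Let $\mathcal G$ be an ADMG with vertex set $V$, where $|V|=n$. We write $\mathrm{pa}$, $\mathrm{ch}$, $\mathrm{sp}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, children, spouses (bi-directed neighbours), ancestors and descendants. These extend to sets by taking unions, and a vertex is its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. The set $\mathrm{barren}(W)$ consists of the vertices of $W$ that have no other descendant in $W$.

A set is *connected* if the bi-directed edges within it connect it. The *districts* of the induced subgraph $\mathcal G_W$ are the maximal connected subsets of $W$, and $\mathrm{dis}_W(v)$ is the one containing $v$. We put $\partial D=\mathrm{sp}(D)\setminus D$.

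Throughout, $P$ has a density $p$ with respect to a product of $\sigma$-finite measures. Equations between densities hold almost everywhere, and $p(x_H\mid x_T)=0$ where $p(x_T)=0$. We use the usual properties of conditional independence [10, §3.1]. For positive densities these include the *intersection property*: $X\perp\!\!\!\perp Y\mid Z\cup W$ and $X\perp\!\!\!\perp Z\mid Y\cup W$ together imply $X\perp\!\!\!\perp Y\cup Z\mid W$.

### 2.1 Markov properties

We call $P$ *Markov* for $\mathcal G$ if it obeys the global Markov property, that is, if every m-separation in $\mathcal G$ is a conditional independence under $P$.

For $A$ ancestral and $v\in\mathrm{barren}(A)$, let

$$M(v,A)=\mathrm{dis}_A(v)\cup\mathrm{pa}(\mathrm{dis}_A(v)),$$

and let $L(v,A)$ denote the statement

$$v\perp\!\!\!\perp A\setminus M(v,A)\mid M(v,A)\setminus\{v\}.$$

**Theorem A** ([12, Theorem 2]). *Fix any topological ordering of $\mathcal G$. Then $P$ is Markov if and only if $L(v,A)$ holds whenever $A$ is ancestral and $v$ is its last vertex.*

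### 2.2 Heads and tails

A *head* is a non-empty set $H=\mathrm{barren}(H)$ that lies in a single district $D$ of $\mathcal G_{\mathrm{an}(H)}$. Its *tail* is $(D\cup\mathrm{pa}(D))\setminus H$.

The partition $[A]_{\mathcal G}$ of an ancestral set $A$ is formed by removing the block $\mathrm{barren}(D)$ from each district $D$ of $\mathcal G_A$, and repeating this on the vertices that remain. Every block is a head [13, Lemma 14].

**Theorem B** ([13, Theorem 4], [3, Theorem 4.12]). *$P$ is Markov if and only if (1) holds for every ancestral set $A$.*

In §4 we use (1) only through a coarser factorization over districts, of the kind introduced by Tian and Pearl [16].

**Proposition 1.** *If (1) holds for $A$, then there are non-negative functions $f_K$ such that*

$$p(x_A)=\prod_{K\text{ a district of }\mathcal G_A}f_K(x_{K\cup\mathrm{pa}(K)}).\tag{2}$$

*Equation (2) implies $L(v,A)$ for every $v\in\mathrm{barren}(A)$.*

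*Proof:* If $H\in[A]_{\mathcal G}$ then $\mathrm{an}(H)\subseteq A$. Hence $H\cup\mathrm{tail}(H)\subseteq K\cup\mathrm{pa}(K)$, where $K$ is the district of $\mathcal G_A$ containing $H$. Grouping the factors of (1) gives (2).

A barren vertex $v$ occurs only in the factor for its own district. So (2) has the form $f(x_{M(v,A)})\,h(x_{A\setminus\{v\}})$, which gives $L(v,A)$. □

### 2.3 Minimal separators

In an undirected graph, a *minimal $s$–$t$ separator* is an inclusion-minimal set of vertices, other than $s$ and $t$, whose removal leaves no path from $s$ to $t$. Let $g(k)$ be the largest possible number of these in a graph with $k$ vertices besides $s$ and $t$.

Identifying the terminals of two graphs shows that $g(k+l)\ge g(k)g(l)$. By Fekete's lemma the limit

$$\alpha=\lim_{k\to\infty}g(k)^{1/k}$$

exists, and $g(k)\le\alpha^k$ for all $k$. Estimating $\alpha$ is a problem of Erdős and Nešetřil; see [2]. It is known that $\alpha\le\varphi$ [4] and $\alpha\ge1.4457$ [5].

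## 3 Reduced Factorization

A *multiplicative criterion* is a system of identities

$$\prod_{W\subseteq V}p(x_W)^{c(W)}=1\tag{3}$$

whose real exponents do not depend on $p$. It *uses* the margin $W$ if $c(W)\ne0$ in at least one identity. For positive densities, each equation (1) has this form.

The families $\mathcal R(\mathcal G)$ and $\mathcal S(\mathcal G)$ in our main theorem are defined in §3.1.

**Theorem 2.** *Let $\mathcal G$ be an ADMG on $n$ vertices whose largest district has $d$ vertices.*

(a) *$P$ is Markov if and only if (1) holds for every $A\in\mathcal R(\mathcal G)$. Moreover,*
$$|\mathcal R(\mathcal G)|\le n\varphi^n .$$

(b) *If $p$ is positive, then $P$ is Markov if and only if (1) holds for every $A\in\mathcal S(\mathcal G)$. Moreover,*
$$|\mathcal S(\mathcal G)|\le n(n-1)\,\alpha^{d-1}.$$

(c) *For every $n\ge2$ there is a bi-directed graph on $n$ vertices with the following property. Any multiplicative criterion that characterizes its positive binary Markov distributions uses at least $g(n-2)=\alpha^{n-o(n)}$ margins. Any family of equations (1) that characterizes them has at least $g(n-2)$ members.*

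For positive densities, (b) and (c) determine the worst-case growth rate. For arbitrary densities they place it, with (a), between $\alpha$ and $\varphi$. We close this gap only for chain graphs (Proposition 12). By a *chain graph* we mean an ADMG whose districts can be ordered so that every directed edge goes from an earlier district to a later one. DAGs and bi-directed graphs are examples.

The second theorem uses a graphical condition, *completeness*, defined in §3.2.

**Theorem 3.** *Let $\mathcal F$ be a family of ancestral sets in an ADMG $\mathcal G$.*

(a) *If $\mathcal F$ is not complete, then there are positive binary distributions, arbitrarily close to uniform, that satisfy (1) on $\mathcal F$ and are not Markov.*

(b) *If $\mathcal F$ is complete, then every binary distribution that is sufficiently close to uniform and satisfies (1) on $\mathcal F$ is Markov.*

(c) *If $\mathcal F$ is complete and $\mathcal G$ is a chain graph, then every positive density that satisfies (1) on $\mathcal F$ is Markov.*

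### 3.1 The families $\mathcal R(\mathcal G)$ and $\mathcal S(\mathcal G)$

A non-empty ancestral set $A$ is *principal* if $\mathrm{barren}(A)$ lies in one district of $\mathcal G_A$, and *split* otherwise.

Suppose that $A$ is split. Among the districts of $\mathcal G_A$ that meet $\mathrm{barren}(A)$, take one of smallest size, say $D$, and take $v\in D\cap\mathrm{barren}(A)$. Define

$$A^v=V\setminus\mathrm{de}\big(\partial D\cup\mathrm{ch}(v)\big).$$

Let $\mathcal R_1$ be the family of all sets $A^v$ that arise in this way. The idea of enlarging an ancestral set while keeping a Markov blanket fixed comes from [12]. Here we gain by choosing $v$ according to the size of its district, and not according to a fixed ordering.

Suppose next that $A$ is principal. Let $D(A)$ be the district of $\mathcal G_A$ containing $\mathrm{barren}(A)$, and put

$$M(A)=D(A)\cup\mathrm{pa}(D(A)),\qquad U(A)=A\setminus M(A).$$

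If $z\notin A$ is a spouse of $D(A)$ and $\mathrm{pa}(z)\subseteq A$, then $A\cup\{z\}$ is again principal, with $D(A\cup\{z\})\supseteq D(A)\cup\{z\}$. We call such a vertex $z$ *free* for $A$ if $U(A\cup\{z\})=U(A)$. We call $A$ *saturated* if it has no free vertex. Let $\mathcal R_2$ be the family of saturated principal sets with $U(A)\ne\emptyset$, and define

$$\mathcal R(\mathcal G)=\mathcal R_1\cup\mathcal R_2 .$$

Finally, for distinct vertices $v$ and $u$, let $\mathcal A(v,u)$ be the family of ancestral sets $A$ with $v\in\mathrm{barren}(A)$ and $u\in A\setminus M(v,A)$. We define $\mathcal S(\mathcal G)$ to consist of the sets that are inclusion-maximal in some $\mathcal A(v,u)$.

### 3.2 Complete families

Following Hu and Evans [6], call a non-empty set $S$ *parametrizing* if $H\subseteq S\subseteq H\cup\mathrm{tail}(H)$ for some head $H$. For an ancestral set $A$, let

$$m_A(S)=\#\{H\in[A]_{\mathcal G}: S\cap H\ne\emptyset,\ S\subseteq H\cup\mathrm{tail}(H)\}.$$

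We say that $A$ *detects* $S$ if $S\subseteq A$ and $m_A(S)\ne1$. A family is *complete* if every non-empty set that is not parametrizing is detected by one of its members.

### 3.3 Examples

For the graph $\mathcal G_1$, writing sets as strings,

$$\mathcal R_1=\{124,\,145,\,1235,\,1245\},\qquad\mathcal R_2=\{12345\}.$$

The principal set $123$ is not saturated, because first $4$ and then $5$ is free. The non-parametrizing sets $12345$, $245$ and $235$ are detected only by $12345$, $1245$ and $1235$ respectively. By Theorem 3(a), every sufficient family therefore contains the three equations displayed in §1.

For the graph with no edges and $n\ge2$, both reduced families equal $\{V\}$. For the path $1\leftrightarrow\cdots\leftrightarrow n$, the family $\mathcal S(\mathcal G)$ consists of the $n-2$ sets $V\setminus\{i\}$ with $1<i<n$. In both graphs all $2^n$ sets are ancestral.

Positivity cannot be dropped from Theorem 2(b). Consider the graph with edges $z_1\leftrightarrow z_2$ and $z_i\to y_i\leftrightarrow v$ for $i=1,2$. Here $\mathcal S(\mathcal G)$ consists of the three sets obtained by deleting one of $y_1$, $y_2$, $v$. Let $X_{z_1}=X_{z_2}=X_v$ be a fair coin, and let $X_{y_1}$ and $X_{y_2}$ be further independent coins. All three equations hold, but $v\perp\!\!\!\perp z_1$ fails.

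### 3.4 The size of $\mathcal R(\mathcal G)$

The next two lemmas both rest on the identity $\varphi^{-1}+\varphi^{-2}=1$. The first adapts the count of minimal separators by their smaller side in [4, 5].

**Lemma 4.** $|\mathcal R_1|\le n\varphi^{n-2}$.

*Proof:* The set $A^v$ is determined by the pair $(v,D)$. The split set $A$ contains a second district at least as large as $D$, and $A\cap\partial D=\emptyset$. Hence

$$2|D|+|\partial D|\le n.\tag{4}$$

Fix $v$, and retain each other vertex independently with probability $\varphi^{-2}$. A given connected set $D\ni v$ is the district of $v$ among the retained vertices with probability $\varphi^{-2(|D|-1)-|\partial D|}$. Under (4) this is at least $\varphi^{-(n-2)}$. These events are disjoint, so at most $\varphi^{n-2}$ sets $D$ occur with each $v$. □

This argument fails for a principal set, which need not contain a second large district. We instead branch on directed edges until none joins two undecided vertices. We then encode each remaining set in two different ways, as in the familiar bound on maximal bicliques of a bipartite graph [11].

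**Lemma 5.** $|\mathcal R_2|\le n\varphi^{n-1}$.

*Proof:* Fix $v$. We show that at most $\varphi^{n-1}$ saturated principal sets $A$ have $v\in\mathrm{barren}(A)$.

*The tree.* We build a binary tree. Each node carries a partition $V=I\cup O\cup Y$, in which $I$ is ancestral and $\mathrm{de}(O)=O$. The sets *belonging to* the node are the saturated principal sets $A$ with $I\subseteq A\subseteq I\cup Y$. Some vertices of $I$ are *marked*, and these lie in $M(A)$ for every $A$ belonging to the node.

At the root, $I=\mathrm{an}(v)$, $O=\mathrm{de}(v)\setminus\{v\}$, and only $v$ is marked. The sets belonging to the root are exactly those we wish to count.

A node is a leaf if $\mathcal G_Y$ has no directed edge. Otherwise, by acyclicity, we can choose $y\in Y$ that has a parent $w\in Y$ and no child in $Y$. Since $I$ is ancestral and $y\notin I$, all children of $y$ lie in $O$. We branch as follows.

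1. For the sets with $y\notin A$, move $y$ to $O$.
2. For the sets with $y\in A$, add $\mathrm{an}(y)$ to $I$, and mark $w$ and $y$.

In the second branch $\mathrm{an}(y)$ does not meet $O$, because $\mathrm{de}(O)=O$. Also $y\in\mathrm{barren}(A)\subseteq D(A)$, so $w,y\in M(A)$. Both branches therefore preserve the stated properties.

If a leaf is reached by $a$ steps of the first kind and $b$ of the second, give it weight $\varphi^{-a-2b}$. The weights of the leaves sum to one. Let $J$ be the set of unmarked vertices of $I$ at this leaf. Since $|O|\ge a$ and exactly $1+2b$ vertices are marked,

$$|Y|+|J|\le n-1-a-2b.\tag{5}$$

*Two encodings at a leaf.* Every vertex of $Y$ now has all its children in $O$ and all its parents in $I$. So each $A$ belonging to the leaf satisfies

$$A\cap Y\subseteq\mathrm{barren}(A)\subseteq D(A),\qquad U(A)\subseteq J.\tag{6}$$

Clearly $A$ is determined by $A\cap Y$. We claim that it is also determined by $U(A)$.

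Suppose that $A$ and $A'$ belong to the leaf, that $U(A)=U(A')=U$, and that $A'\not\subseteq A$. A vertex of $A'\setminus A$ lies in $Y$, and hence in $D(A')$ by (6). Join $v$ to it by a bi-directed path in $D(A')$, and let $z$ be the first vertex of this path outside $A$. Then $z$ is a spouse of $D(A)$. Also $z\in Y$, so $\mathrm{pa}(z)\subseteq I\subseteq A$.

The district $D(A\cup\{z\})$ consists of $D(A)$, the vertex $z$, and those other districts $K$ of $\mathcal G_A$ that contain a spouse of $z$. By (6), each such $K$ lies in $I$, and hence in $A'$. It is joined to $z\in D(A')$, so $K\subseteq D(A')$. Therefore

$$M(A)\cup\{z\}\subseteq M(A\cup\{z\})\subseteq M(A)\cup M(A').$$

The right side is disjoint from $U$, so $U(A\cup\{z\})=U$. Thus $z$ is free for $A$, which contradicts saturation. Hence $A'\subseteq A$, and by symmetry $A'=A$.

By the claim, (5) and (6), the number of sets belonging to the leaf is at most

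$$\min\big(2^{|Y|},2^{|J|}\big)\le(\sqrt2)^{|Y|+|J|}\le\varphi^{n-1}\,\varphi^{-a-2b}.$$

Summing over the leaves gives $\varphi^{n-1}$. □

### 3.5 The size of $\mathcal S(\mathcal G)$

**Lemma 6.** *Each family $\mathcal A(v,u)$ has at most $\alpha^{d-1}$ maximal members.*

*Proof:* Let $\Delta=\mathrm{dis}_V(v)$. Form an undirected graph $\Gamma$ on $\Delta\cup\{u\}$ from the bi-directed edges within $\Delta$, together with an edge from $u$ to each of its children in $\Delta$. Suppose that $A$ is ancestral, $u\in A$ and $v\in\mathrm{barren}(A)$. Then $u\in M(v,A)$ if and only if $\Gamma$ has a path from $v$ to $u$ within $A$.

Let $A$ be maximal in $\mathcal A(v,u)$. The vertices of $\Gamma$ outside $A$ separate $v$ from $u$, so they include a minimal $v$–$u$ separator $Z$. The ancestral set $V\setminus\mathrm{de}(Z\cup\mathrm{ch}(v))$ contains $A$ and lies in $\mathcal A(v,u)$, so it equals $A$. Thus $Z$ determines $A$. The bound follows because $\Gamma$ has at most $d-1$ vertices besides $u$ and $v$. □

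## 4 Equivalence of the global Markov property and the reduced factorization

The main obstacle is that (1) is not inherited by ancestral subsets. In $\mathcal G_1$, integrating $x_4$ out of the equation for $V$ leaves the factor $p(x_3,x_5\mid x_2)$, whereas the equation for $\{1,2,3,5\}$ requires this factor to split.

We therefore do not derive the missing equations directly. For each ancestral set $A$ we recover $L(v,A)$ for just one barren vertex $v$, and we show that this is enough.

### 4.1 One vertex for each ancestral set

**Lemma 7.** *Suppose that every non-empty ancestral set $A$ has a vertex $v\in\mathrm{barren}(A)$ for which $L(v,A)$ holds. Then $P$ is Markov.*

*Proof:* We show by induction on $|A|$ that the margin $P_A$ is Markov for $\mathcal G_A$, for every ancestral $A$. Order $A$ topologically with the given vertex $v$ last. By Theorem A it is enough to check $L(w,B)$ for each non-empty ancestral $B\subseteq A$ with last vertex $w$.

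For $B=A$ this is the hypothesis. For $B\ne A$, the margin $P_B$ is Markov for $\mathcal G_B$ by induction, and Theorem A applied to $\mathcal G_B$ gives $L(w,B)$. □

**Lemma 8.** *If (2) holds for every member of $\mathcal R(\mathcal G)$, then $P$ is Markov.*

*Proof:* We verify the hypothesis of Lemma 7.

Let $A$ be split, and take $D$, $v$ and $A^v\in\mathcal R_1$ as in §3.1. Since $A$ is ancestral and avoids $\partial D\cup\mathrm{ch}(v)$, we have $A\subseteq A^v$. In $A^v$ the vertex $v$ is barren and its district is $D$, so $M(v,A^v)=M(v,A)$. Proposition 1 gives $L(v,A^v)$, and this implies $L(v,A)$.

Let $A$ be principal, and take any $v\in\mathrm{barren}(A)$, so that $M(v,A)=M(A)$. If $U(A)=\emptyset$ then $L(v,A)$ is trivial. Otherwise add free vertices one at a time until a saturated set $A^*=A\cup E$ is reached, where $E\cap A=\emptyset$. Then $U(A^*)=U(A)$, so $A^*\in\mathcal R_2$, and

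$$D(A^*)\supseteq D(A)\cup E,\qquad M(A^*)=M(A)\cup E.$$

Every other district $K$ of $\mathcal G_{A^*}$ lies in $A\setminus D(A)$. As $A$ is ancestral and $v$ has no child in $A$, it follows that $K\cup\mathrm{pa}(K)\subseteq A\setminus\{v\}$. So (2) for $A^*$ takes the form

$$p(x_{A^*})=f(x_{M(A)},x_E)\,h(x_{A\setminus\{v\}}).$$

Integrating over $x_E$ gives $p(x_A)=\tilde f(x_{M(A)})\,h(x_{A\setminus\{v\}})$, which implies $L(v,A)$. □

### 4.2 Positive densities

**Lemma 9.** *If $p$ is positive and (2) holds for every member of $\mathcal S(\mathcal G)$, then $P$ is Markov.*

*Proof:* We prove $L(v,A)$ for all ancestral $A$ and all $v\in\mathrm{barren}(A)$, by downward induction on $|A|$. By the intersection property it is enough to show that

$$v\perp\!\!\!\perp u\mid A\setminus\{u,v\}\tag{7}$$

for each $u\in A\setminus M(v,A)$. If $A$ is maximal in $\mathcal A(v,u)$, as it must be when $A=V$, then (7) follows from Proposition 1 by weak union.

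Otherwise $A\subsetneq A'$ for some $A'\in\mathcal A(v,u)$. Let $z$ be the first vertex of $A'\setminus A$ in a topological ordering, and put $A^+=A\cup\{z\}$. Then $A^+$ is ancestral, both $v$ and $z$ are barren in it, and $u\notin M(v,A^+)$.

If $z\notin\mathrm{dis}_{A^+}(v)$, then $z\notin M(v,A^+)$, because $z$ has no child in $A^+$. So $L(v,A^+)$ gives $v\perp\!\!\!\perp\{u,z\}\mid A\setminus\{u,v\}$, which implies (7).

If $z\in\mathrm{dis}_{A^+}(v)$, then $M(z,A^+)=M(v,A^+)$. So $L(v,A^+)$ and $L(z,A^+)$ give

$$u\perp\!\!\!\perp v\mid A^+\setminus\{u,v\},\qquad u\perp\!\!\!\perp z\mid A^+\setminus\{u,z\}.$$

By intersection, $u\perp\!\!\!\perp\{v,z\}\mid A\setminus\{u,v\}$, which again implies (7). Theorem A completes the proof. □

### 4.3 Proof of Theorem 2(a) and (b)

*Proof:* If $P$ is Markov, then (1) holds on both families by Theorem B. The converses follow from Proposition 1 with Lemmas 8 and 9. Lemmas 4 and 5 give

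$$|\mathcal R(\mathcal G)|\le n(\varphi^{n-2}+\varphi^{n-1})=n\varphi^n,$$

and Lemma 6 gives the bound on $|\mathcal S(\mathcal G)|$. □

### 4.4 A single equation

Equations can be merged by adding non-negative divergences. This device underlies structural imsets [15] and the criteria of [1, 7]. Applied to our families it gives a single equation that uses few margins.

Fix a topological ordering. For $A$ ancestral, let $A_{\le v}$ be the set of vertices of $A$ up to and including $v$, and define

$$q_A(x_A)=\prod_{v\in A}p\big(x_v\mid x_{M(v,A_{\le v})\setminus\{v\}}\big).$$

**Corollary 10.** *$P$ is Markov if and only if, $P$-almost surely,*

$$\prod_{A\in\mathcal R(\mathcal G)}p(x_A)=\prod_{A\in\mathcal R(\mathcal G)}q_A(x_A).$$

*This equation uses at most $(2n+1)n\varphi^n$ margins. For positive densities, $\mathcal R(\mathcal G)$ may be replaced by $\mathcal S(\mathcal G)$, and then $O(n^3\alpha^d)$ margins are used.*

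*Proof:* If $P$ is Markov, the chain rule and Theorem A give $p(x_A)=q_A(x_A)$ almost surely, for every ancestral $A$.

Conversely, $q_A$ integrates to at most one. So $\log(p(X_A)/q_A(X_A))$ has an expectation in $[0,\infty]$, which is zero only if $p(x_A)=q_A(x_A)$ almost everywhere. The displayed equation makes the sum of these expectations zero, so each is zero. Since $q_A$ has the form (2), Lemma 8 or Lemma 9 applies. □

## 5 Necessary equations

For binary variables and a non-empty set $S\subseteq V$, let $\chi_S(x)=(-1)^{\sum_{v\in S}x_v}$. We test criteria against the classical parity distributions

$$p_S(x)=2^{-n}\big(1+\theta\chi_S(x)\big),\qquad 0<\theta<1.$$

For exponents $c$ as in (3), put $\hat c(S)=\sum_{W\supseteq S}c(W)$. This is the transform that relates standard and characteristic imsets; compare [7, §3.3].

**Lemma 11.** (i) *If the uniform distribution satisfies (3), then $p_S$ satisfies (3) if and only if $\hat c(S)=0$.*

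(ii) *The distribution $p_S$ satisfies (1) for $A$ if and only if $A$ does not detect $S$.*

(iii) *If $S$ is not parametrizing, then $p_S$ is not Markov.*

*Proof:* The margin of $p_S$ on $W$ is $2^{-|W|}(1+\theta\chi_S)$ if $S\subseteq W$, and $2^{-|W|}$ otherwise. So the left side of (3) equals $(1+\theta\chi_S)^{\hat c(S)}$, which gives (i).

For equation (1), we have $\hat c(S)=1-m_A(S)$ if $S\subseteq A$, and $\hat c(S)=0$ otherwise. This gives (ii).

For (iii), let $A=\mathrm{an}(S)$. If $S\subseteq H\cup\mathrm{tail}(H)$ for some $H\in[A]_{\mathcal G}$, then $\mathrm{an}(H)=A$. This gives $H=\mathrm{barren}(A)\subseteq S$, so $S$ would be parametrizing. Hence $m_A(S)=0$, and (ii) and Theorem B apply. □

### 5.1 Proof of Theorem 2(c)

*Proof:* Take an undirected graph on $n$ vertices with $g(n-2)$ minimal $s$–$t$ separators, and make all its edges bi-directed. Every set $A$ is then ancestral, $[A]_{\mathcal G}$ consists of its districts, and all tails are empty. By Lemma 11(ii) and Theorem B, $p_S$ is Markov if and only if $S$ is connected.

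Consider a multiplicative criterion that characterizes the positive binary Markov distributions. By Lemma 11(i), every identity has $\hat c(S)=0$ for all connected $S$, and for each disconnected $S$ some identity has $\hat c(S)\ne0$.

Let $Z$ be a minimal $s$–$t$ separator, and put

$$S=\mathrm{dis}_{V\setminus Z}(s)\cup\mathrm{dis}_{V\setminus Z}(t).$$

Then $S$ is disconnected. By minimality, each vertex of $Z$ has a spouse in both of these districts. So $S\cup Z'$ is connected for every non-empty $Z'\subseteq Z$. For an identity with $\hat c(S)\neq0$, inclusion–exclusion gives

$$\sum_{S\subseteq W\subseteq V\setminus Z}c(W)=\sum_{Z'\subseteq Z}(-1)^{|Z'|}\,\hat c(S\cup Z')=\hat c(S)\ne0 .$$

The criterion therefore uses a margin $W$ with $S\subseteq W\subseteq V\setminus Z$. This margin is disconnected, and it determines $Z=\partial\,\mathrm{dis}_W(s)$. So at least $g(n-2)$ disconnected margins are used.

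The only disconnected margin that can occur in (1) is $A$ itself, which gives the last assertion. □

### 5.2 Proof of Theorem 3

*Proof of (a):* Take a non-parametrizing set $S$ that no member of $\mathcal F$ detects. Apply Lemma 11(ii) and (iii) to $p_S$, with $\theta$ small.

*Proof of (b):* The positive binary Markov distributions form a smooth manifold of dimension $k=\sum_H2^{|\mathrm{tail}(H)|}$, where the sum is over all heads [3, §6]. A parametrizing set $S$ determines its head $\mathrm{barren}(S)$, so there are exactly $k$ parametrizing sets.

Write $p=2^{-n}(1+\sum_{S\neq\emptyset}\theta_S\chi_S)$. For each non-parametrizing $S$, choose $A\in\mathcal F$ that detects it, and define

$$F_S(\theta)=2^{-n}\sum_x\chi_S(x)\log\frac{p(x_A)}{\prod_{H\in[A]_{\mathcal G}}p(x_H\mid x_{\mathrm{tail}(H)})}.$$

At $\theta=0$, the derivative of $\log p(x_W)$ with respect to $\theta_{S'}$ is $\chi_{S'}(x)$ if $S'\subseteq W$, and zero otherwise. The functions $\chi_S$ are orthonormal under the uniform distribution. Hence $\partial F_S/\partial\theta_{S'}$ at $0$ equals $1-m_A(S)\ne0$ if $S'=S$, and is zero otherwise.

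By the implicit function theorem, the common zeros of the $F_S$ near $0$ form a manifold of dimension $k$. By Theorem B, this manifold contains the Markov distributions near $0$. These form a manifold of the same dimension through $0$, so the two coincide in a neighbourhood of $0$. Every positive solution of (1) on $\mathcal F$ is a common zero of the $F_S$, and (b) follows.

*Proof of (c):* In a chain graph the heads are the connected sets, $\mathrm{tail}(H)=\mathrm{pa}(H)$, and $[A]_{\mathcal G}$ consists of the districts of $\mathcal G_A$.

Fix a district $\tau$ of $\mathcal G$, and let $\Pi$ be the union of the earlier districts. Suppose that (1) holds for $A$. Integrating out districts from last to first shows that, for $B\subseteq A\cap\tau$,

$$p(x_B\mid x_{A\cap\Pi})=\prod_{K\text{ a district of }\mathcal G_{A\cap\tau}}p(x_{B\cap K}\mid x_{\mathrm{pa}(K)}).\tag{8}$$

We shall prove the following two statements for non-empty $B\subseteq\tau$.

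(C1) If $B$ is connected, then $p(x_B\mid x_\Pi)=p(x_B\mid x_{\mathrm{pa}(B)})$.

(C2) If $B$ is disconnected, then it can be partitioned into two or more unions of its districts that are mutually independent given $X_\Pi$.

These statements suffice. By induction on $|B|$ they give $p(x_B\mid x_\Pi)=\prod_Kp(x_K\mid x_{\mathrm{pa}(K)})$, where $K$ runs over the districts of $\mathcal G_B$. If $A$ is ancestral and $B=A\cap\tau$, then $\mathrm{pa}(B)\subseteq A\cap\Pi$, so the same product equals $p(x_B\mid x_{A\cap\Pi})$. Multiplying over $\tau$ gives (1) for $A$, and Theorem B applies.

By the intersection property, there is a least set $T\subseteq\Pi$ such that $B\perp\!\!\!\perp\Pi\setminus T\mid T$. Put $S=B\cup T$. We use two observations.

1. If $S\subseteq A$, then $p(x_B\mid x_\Pi)=p(x_B\mid x_{A\cap\Pi})$.
2. If a head $H$ meets $S$ and $S\subseteq H\cup\mathrm{pa}(H)$, then $B\subseteq H\subseteq\tau$. Indeed, $H$ lies in $\tau$ or in an earlier district, so $\mathrm{pa}(H)\subseteq\Pi$.

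By the second observation, $S$ is parametrizing only if $B$ is connected and $T\subseteq\mathrm{pa}(B)$.

We claim that if $A\in\mathcal F$ detects $S$, then $B$ meets at least two districts of $\mathcal G_A$. Suppose instead that $B$ lies in a single district $K$. Then (8) and the first observation give $p(x_B\mid x_\Pi)=p(x_B\mid x_{\mathrm{pa}(K)})$, so $T\subseteq\mathrm{pa}(K)$. Thus $K$ is counted in $m_A(S)$. By the second observation no other head is counted. So $m_A(S)=1$, a contradiction.

If $B$ is connected, the claim shows that no member of $\mathcal F$ detects $S$. By completeness $S$ is parametrizing, so $T\subseteq\mathrm{pa}(B)$, which is (C1).

If $B$ is disconnected, then $S$ is not parametrizing, so some $A\in\mathcal F$ detects it. The claim, the first observation and (8) then give (C2). □

### 5.3 Chain graphs without positivity

Neither (8) nor the passage from (C1) and (C2) to the Markov property requires positivity. This allows us to match the lower bound of Theorem 2(c) for arbitrary densities on chain graphs.

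**Proposition 12.** *Every chain graph on $n$ vertices has a family of at most $n^2\alpha^n$ ancestral sets such that any density is Markov if and only if it satisfies (1) on that family.*

*Proof:* Let $\tau$ and $\Pi$ be as above. Call a connected set $B\subseteq\tau$ *full* if no $z\in\partial B$ has $\mathrm{pa}(z)\subseteq\mathrm{pa}(B)$. For each $\tau$, take the following ancestral sets:

- $\Pi\cup B$, for each full set $B$;
- $\Pi\cup(\tau\setminus Z)$, for each minimal separator $Z$ of two vertices in the bi-directed graph $\mathcal G_\tau$.

Every connected subset of $\tau$ extends to a full set with the same parents, so (8) gives (C1). If $s$ and $t$ lie in different districts of $\mathcal G_B$, then $\tau\setminus B$ contains a minimal $s$–$t$ separator, so (8) gives (C2). The family therefore suffices, and the converse is Theorem B.

A full set $B$ is a district of the subgraph induced by $\{z\in\tau:\mathrm{pa}(z)\subseteq\mathrm{pa}(B)\}$. So it is determined by $\mathrm{pa}(B)\subseteq\Pi$ and any one of its vertices. The number of full sets is therefore at most

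$$\min\big(2^{|\tau|},\,|\tau|\,2^{|\Pi|}\big)\le|\tau|\,2^{n/2}\le|\tau|\,\alpha^n.$$

There are at most $\binom{|\tau|}2\alpha^n$ separators $Z$. Each district thus contributes at most $|\tau|^2\alpha^n$ sets, and summing over $\tau$ gives the bound. □
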